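\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bR}{\bm{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Crystallizing the sphere: asymptotically equivariant\\ graph convolutions with six neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-based spherical CNNs join each of $n$ pixels to its $k$ nearest neighbors with Gaussian weights, and buy rotation equivariance by increasing $k$.
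We prove that one can move the pixels instead.
Take $k=6$ and a kernel width that is a sufficiently small constant times $1/n$, and place the pixels so as to minimize the trace of the graph Laplacian.
If ties for the sixth neighbor are shared suitably, the mean equivariance error at frequency $1\le\ell\le c\sqrt n$ is $O(n^{-1/2}+(\ell^2/n)^4)$.
A variant whose weights depend on distance alone satisfies the same bound.
On HEALPix, in contrast, the error stays bounded away from zero for every fixed $k$ and $\ell\ge2$, whatever the kernel width.
For our graphs and fixed $\ell\ge2$, the rate $n^{-1/2}$ is optimal among quasi-uniform samplings that are nearly hexagonal on average.
These results rest on a sharp crystallization theorem: the total squared deviation from the hexagonal lattice is at least of order $\sqrt n$ for every quasi-uniform sampling of the sphere, and our samplings attain that order.
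\end{abstract}

\section{Introduction}

Maps of the sky, climate fields and omnidirectional images are signals on the sphere.
A convolution for such signals should be cheap and should commute with rotations.
Spherical harmonic transforms give the second property at the expense of the first \citep{cohen2018}, and a projection to the icosahedron does the opposite \citep{cohen2019}.
Graph convolutions lie in between \citep{khasanova2017,perraudin2019}.

DeepSphere \citep{defferrard2020} filters with polynomials of the Laplacian of a Gaussian $k$-nearest-neighbor ($k$-NN) graph.
Its authors show that the \emph{complete} Gaussian graph becomes equivariant as the number of pixels $n$ grows, if the kernel shrinks slowly enough.
For the sparse graphs that they actually use, they observe a tradeoff: the equivariance error falls as $k$ grows, and accuracy on a cosmological task rises with it.

In the plane there is no such tradeoff at low frequencies.
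Six equal weights on the triangular lattice give an operator that becomes isotropic as the lattice is refined.
The sphere carries no such lattice.
Is the tradeoff then forced by curvature, or is it a property of the samplings in use?
We show that curvature limits the speed of convergence but does not prevent it.

\begin{itemize}
\item For $k=6$ and a narrow enough kernel of width $t\propto1/n$, every sampling that minimizes the trace of the Laplacian has mean equivariance error $O(n^{-1/2})$ at each fixed frequency, once ties are shared suitably (theorem~\ref{th:main}). The graph has $3n+O(\sqrt n)$ edges.
\item On HEALPix, no fixed $k$ and no choice of $t$ makes the error vanish at any frequency $\ell\ge2$ (theorem~\ref{th:healpix}).
\item For our graphs, no quasi-uniform and nearly hexagonal sampling beats $n^{-1/2}$ at those frequencies (theorem~\ref{th:lower}).
\item The least total squared deviation from the hexagonal lattice that a quasi-uniform sampling of the sphere can have is of order $\sqrt n$ (theorem~\ref{th:crystal}).
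\end{itemize}

Consistency results for distance-based graph Laplacians typically let the degree grow \citep{belkin2005,calder2022,trillos2025}.
Homogenization gives spectral convergence for much sparser graphs \citep{armstrong2023}, but it does not control the Laplacian of a sampled signal, which is what a convolutional layer computes.
One can also adapt the weights to the local shape of the mesh, as finite volume methods do \citep{poveda2023}, and \citet{voller2026} optimize spherical lattices numerically to restore rotational symmetry in spin models.
Here the Gaussian weights are kept and the sampling is the unknown.
That relaxing particles to equilibrium improves consistency has been observed in smoothed particle hydrodynamics \citep{litvinov2015}.

Crystallization in the plane goes back to \citet{fejestoth1953} for packings and to \citet{theil2006} for a class of pair potentials.
On surfaces, \citet{gruber2001} proved that optimal configurations for several geometric problems are asymptotically hexagonal.
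Physicists have predicted and observed that spherical crystals relieve curvature through chains of dislocations \citep{bowick2000,bausch2003}.
We know of no earlier proof of the exact order of the energy that curvature costs a crystal of particles on the sphere.
Our upper bound arranges the low-angle grain boundaries of \citet{read1950}, studied rigorously by \citet{lauteri2016}, in a hierarchy.

\section{Method}

\paragraph{Sampling.}
A sampling is a set $\V=\{x_1,\dots,x_n\}\subset\S^2$, and distances are Euclidean.
The natural unit of length is
\[
a=\big(8\pi/(\sqrt3\,n)\big)^{1/2},
\]
the spacing of a triangular lattice with $n$ points per area $4\pi$.
We write $s_{ij}=|x_i-x_j|^2/a^2$, and $v_{ij}$ for the projection of $(x_j-x_i)/a$ on the tangent plane at $x_i$.
A sampling is \emph{quasi-uniform} if its points are at least $a/2$ apart and every point of the sphere is within $2a$ of one of them.

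\paragraph{Graph.}
We parametrize the kernel width as $t=a^2/(4\beta)$ and use the weights
\begin{equation}\label{eq:w}
w_{ij}=\theta_{ij}\,e^{-\beta(s_{ij}-1)}=e^\beta\,\theta_{ij}\,e^{-|x_i-x_j|^2/4t},\qquad i\ne j.
\end{equation}
The factor $e^\beta$ is a normalization that does not affect equivariance.
The mask $\theta$ follows one of two rules.
\begin{itemize}
\item[(K)] \emph{Nearest neighbors.} Each $x_i$ distributes shares $p_{ij}\in[0,1]$ with $\sum_jp_{ij}=k$. Points strictly closer than its $k$-th neighbor get $1$ and points strictly farther get $0$, so that only ties leave a choice. We symmetrize by $\theta_{ij}=(p_{ij}+p_{ji})/2$. Except in theorem~\ref{th:healpix}, $k=6$.
\item[(R)] \emph{Radial cutoff.} $\theta_{ij}=\chi(s_{ij})$, where $\chi$ equals $1$ on $[0,3/2]$, vanishes on $[2,\infty)$ and is affine in between. The weight is then a fixed function of the distance.
\end{itemize}

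\paragraph{Convolution.}
The combinatorial Laplacian is $(\bL\bm f)_i=\sum_jw_{ij}(f_i-f_j)$, and a convolution is $h(\bL)$ for a learned polynomial $h$.
On a quasi-uniform sampling, both rules give edges of length $O(a)$ and bounded degrees, with absolute constants.
One application of $\bL$ thus costs $O(n)$.

\section{Graph convolution and equivariance}

\subsection{Problem formulation}

Let $Tf=(f(x_i))_{i}$.
The norms of functions and of vectors are root mean squares.
Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$, and $\mathcal P_B=\bigoplus_{\ell\le B}\mathcal H_\ell$.
To rotate a sampled signal we reconstruct it first: $T^{-1}$ is the least-squares fit in $\mathcal P_B$, and $\bR_\V(g)=TR(g)T^{-1}$ with $R(g)f=f\circ g^{-1}$.

Throughout, the bandwidth $B\ge\ell$ is assumed to be \emph{stable}: $C_0^{-1}\norm f\le\norm{Tf}\le C_0\norm f$ on $\mathcal P_B$, for a fixed constant $C_0$.
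By the Marcinkiewicz--Zygmund inequalities \citep{mhaskar2001}, this holds for all $B\le c\sqrt n$ and a suitable $C_0$ whenever the separation and the covering radius are of order $a$.
That includes HEALPix \citep{hardin2016}.

We use the mean equivariance error of \citet{defferrard2020},
\begin{equation}\label{eq:E}
\overline E_\ell=\E_{f,g}\,\frac{\norm{\bR_\V(g)\bL Tf-\bL\bR_\V(g)Tf}^2}{\norm{\bL Tf}^2},
\end{equation}
where $f$ is uniform on the unit sphere of $\mathcal H_\ell$ and $g$ is uniform on $SO(3)$.
Constants $c,C>0$ may depend on $\beta$ and $C_0$ unless they are called absolute.
They never depend on $n$, and they depend on $\ell$ only where indicated.

\subsection{Finding the sampling}

By Taylor's formula, the action of $\bL$ on a smooth signal is governed by the moments
\[
b_i=\sum_jw_{ij}v_{ij},\qquad S_i=\sum_jw_{ij}v_{ij}v_{ij}^\top .
\]
Equivariance asks that most $S_i$ be close to a common multiple of the identity.
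It asks much more of the drift $b_i$, which multiplies a first derivative and is therefore amplified by $1/a$.
A drift of order one at a \emph{single} vertex already gives an error of order one in \eqref{eq:E}.
It is therefore not enough for most of the sampling to look like a lattice.

Both requirements are met by minimizing one energy, $U=\sum_iU_i$, where
\begin{align*}
\text{(K)}\quad&U_i=\tfrac12\sum_{j}p_{ij}\,u(s_{ij}),&u(s)&=\beta^{-1}e^{-\beta(s-1)},\\
\text{(R)}\quad&U_i=\tfrac12\sum_{j\ne i}u(s_{ij}),&u(s)&=\int_s^\infty\chi(\sigma)e^{-\beta(\sigma-1)}\,d\sigma .
\end{align*}
Under rule (K), $U=\tr\bL/(2\beta)$, however the ties are shared.
The energy is continuous on $(\S^2)^n$, and we call its minimizers \emph{ground states}.
A graph is \emph{balanced} if $b_i=0$ for all $i$.

\subsection{Analysis of the proposed sampling}

\begin{theorem}\label{th:main}
There is an absolute constant $\beta_0$ such that the following holds under either rule, for every fixed $\beta\ge\beta_0$ and all large $n$.
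Every ground state is quasi-uniform.
Its graph is balanced, for a suitable sharing of ties under rule (K).
All but $O(\sqrt n)$ of its vertices have exactly six neighbors and no fractional share.
For this balanced graph,
\begin{equation}\label{eq:main}
\overline E_\ell\le C\Big(\frac1{\sqrt n}+\Big(\frac{\ell^2}{n}\Big)^4\Big),\qquad1\le\ell\le c\sqrt n .
\end{equation}
The same bound holds if $\bL$ is replaced by $h(\bL)$ in the numerator of \eqref{eq:E}, for any $1$-Lipschitz function $h$.
\end{theorem}

At a bounded cost per pixel, the error thus vanishes at all frequencies $\ell=o(\sqrt n)$.
The last statement covers polynomial filters of any order, up to their Lipschitz constant on a fixed interval.
The proof also shows that $\norm{\frac2{3a^2}\bL Tf-\ell(\ell+1)Tf}=O(n^{-1/4})$ for each fixed $f\in\mathcal H_\ell$.
The graph Laplacian is therefore consistent in mean square with $t\propto1/n$, whereas the pointwise argument of \citet{defferrard2020} needs a complete graph and $t\gg n^{-1/5}$.

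Tuning the kernel on HEALPix cannot achieve this.

\begin{theorem}\label{th:healpix}
Fix $k\ge1$ and $\ell\ge2$. There is $c_{k,\ell}>0$ such that, on every sufficiently fine HEALPix sampling, rule (K) gives $\overline E_\ell\ge c_{k,\ell}$ for all $t>0$ and all sharings of ties.
\end{theorem}

To state the lower bound for our graphs, we measure how hexagonal a sampling is.
Suppose that exactly six other samples are closer than $3a/2$ to $x_i$.
The \emph{deviation} $\delta_i$ is then the least $\delta$ such that the six vectors $v_{ij}$ can be matched, within distance $\delta$, to the vertices of a regular hexagon of side $1$ centered at the origin.
If this number exceeds $1$, or if the count is not six, we set $\delta_i=1$.

\begin{theorem}\label{th:lower}
Fix $\beta\ge\beta_0$, $\ell\ge2$ and either rule. There are $\eta_0,c_\ell>0$ such that, for large $n$, every quasi-uniform sampling with $\frac1n\sum_i\delta_i^2\le\eta_0$ has $\overline E_\ell\ge c_\ell/\sqrt n$, however ties are shared.
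In particular, balanced ground states have $\overline E_\ell=\Theta(n^{-1/2})$.
\end{theorem}

\section{How uniform can a sampling of the sphere be?}

The exponent $1/2$ has a geometric origin.
Let $U_0=3u(1)$ be the energy per point of the planar triangular lattice.

\begin{theorem}\label{th:crystal}
For all large $n$, the following holds.
\begin{enumerate}
\item[(i)] Every quasi-uniform sampling satisfies $\sum_i\delta_i^2\ge c\sqrt n$, with $c$ absolute.
\item[(ii)] For fixed $\beta\ge\beta_0$ and either rule, every ground state satisfies $\sum_i\delta_i^2\le C\sqrt n$ and
\[
c\sqrt n\le U-nU_0\le C\sqrt n .
\]
Under rule (K), this reads $\min\tr\bL=6n+\Theta(\sqrt n)$.
\end{enumerate}
\end{theorem}

A rough count explains the construction behind the upper bound.
If the sphere is covered by unrelated lattice patches of diameter $D$, the strain costs $nD^4$ and the seams cost $\sqrt n/D$.
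The best total is then $n^{3/5}$.
We instead align the patches along a quadtree.
Two patches whose last common ancestor has size $2^{-j}$ differ by an angle of order $4^{-j}$, and their seam can be closed by sparse dislocations.
Level $j$ then costs $(j+1)2^{-j}\sqrt n$, which is summable.

For the lower bound, we use that a triangulation carries combinatorial curvature only in multiples of $\pi/3$, while the curvature of the sphere is spread evenly.
Strain and defects must make up the difference.

\section{Conclusion}

The Gaussian nearest-neighbor graph does not need more neighbors to become equivariant, provided that the sampling can be chosen.
The trace of the Laplacian is an objective for choosing it.
Its critical points have no drift, and its minimizers are as hexagonal as curvature allows, up to a constant factor.

The results have limits.
They are asymptotic, they concern the mean error of a convolution, and we report no experiments.
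The threshold $\beta_0$ comes from a compactness argument and is not explicit.
Theorem~\ref{th:lower} leaves open whether a sampling that is far from hexagonal could converge faster.
Finally, we give no algorithm for computing ground states, and they need not be nested as HEALPix grids are.
Balanced samplings that also support hierarchical pooling would be the natural next step.

\newpage
{\LARGE\sc Supplementary Material}
\appendix

\section{Proof of theorem \ref{th:crystal}}

\paragraph{Preliminaries.}
In all proofs, $\beta$ is larger than an absolute constant and $n$ is large in terms of $\beta$.
A spherical cap of Euclidean radius $r$ has area $\pi r^2$.
Deleting a point $x_i$ lowers $U$ by at least $U_i$, because no other $U_j$ can increase.
We use the following classical fact \citep{fejestoth1953}: if points in the plane are at least $1$ apart, every Voronoi cell has area at least $\sqrt3/2$, with equality only for a regular hexagon of inradius $1/2$ centered at its point.

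\begin{prop}\label{pr:ground}
Ground states are quasi-uniform. Their graphs are balanced, for a suitable sharing of ties under rule (K).
\end{prop}
\begin{proof}
Let $s=\min_{i\ne j}s_{ij}$ be attained at $i=1$.
Caps of radius $a\sqrt s/2$ around the samples are disjoint, so $s\le2\sqrt3/\pi<1.11$.
Deleting $x_1$ lowers $U$ by at least $u(s)/2\ge e^{-\beta(s-1)}/(4\beta)$.
Inserting it again at $y$ raises $U$ by at most $\beta^{-1}\sum_{j\ne1}e^{-\beta(|y-x_j|^2/a^2-1)}$.
By minimality,
\begin{equation}\label{eq:move}
e^{-\beta s}\le4\sum_{j\ne1}e^{-\beta|y-x_j|^2/a^2}\qquad\text{for all }y\in\S^2 .
\end{equation}
The caps of squared radius $0.27a^2$ around the samples have total area less than $12.4<4\pi$.
Averaging \eqref{eq:move} over their complement gives $e^{-\beta s}\le Ce^{-0.27\beta}$ with $C$ absolute, so $s\ge1/4$.
If some $y$ were farther than $2a$ from $\V$, this separation would bound the right side of \eqref{eq:move} by $Ce^{-4\beta}$, contradicting $s<1.11$.

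Under rule (R), $U$ is $C^1$ and its gradient in $x_i$ is $2b_i/a$, so $b_i=0$.
Under rule (K), $U$ is the maximum of finitely many smooth functions, one for each choice of six out-neighbors per vertex.
The functions that attain the maximum correspond to choices of six nearest neighbors.
At a minimizer, some convex combination of their gradients vanishes, since otherwise they would have a common descent direction.
This combination defines shares $p_{ij}$ for which every $b_i$ is zero.
\end{proof}

\paragraph{Energy measures deviation.}

\begin{prop}\label{pr:energy}
(i) Every quasi-uniform sampling of $n$ points satisfies $U-nU_0\ge c\sum_i\delta_i^2-C$.

(ii) Keep the spacing $a$ associated with $n$. Every set of $m\le2n$ points with separation at least $a/2$ and covering radius $O(a)$ satisfies $U-mU_0\le3(m-n)+C\sum_i\delta_i^2+C$.
\end{prop}
\begin{proof}
Let $a^2A_i$ be the area of the Voronoi cell of $x_i$, and put
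\[
H_i=U_i-U_0+2\sqrt3\,\big(A_i-\sqrt3/2\big).
\]
For $m$ points, $\sum_iH_i=U-mU_0+3(n-m)$.

Suppose first that $\delta_i\le\eta$, a small absolute constant.
The six closest points then determine both $U_i$ and the cell.
Let $r_j$ be the lengths of the six vectors $v_{ij}$ and $\gamma_j$ the angles between consecutive ones.
We have $s_{ij}=r_j^2+O(a^2)$ and $A_i=A(r,\gamma)+O(a^2)$, where $A$ is the area of the corresponding planar cell.
The function $A$ is smooth, $A(1,\gamma)=\frac14\sum_j\tan(\gamma_j/2)$, and $\partial A/\partial r_j=1/(2\sqrt3)$ at the regular hexagon.
Since $\sum_j\gamma_j=2\pi$, convexity of the tangent and Young's inequality give, with absolute constants,
\[
2\sqrt3\,\big(A-\sqrt3/2\big)\ge\sum_j(r_j-1)+c\sum_j(\gamma_j-\pi/3)^2-C\sum_j(r_j-1)^2 .
\]
Put $\sigma=r_j^2-1$, so that $|\sigma|\le3\eta$.
From $e^{-x}-1+x\ge c\min(x^2,|x|)$ we get, again with absolute constants,
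\[
\tfrac12\big(u(r_j^2)-u(1)\big)+(r_j-1)\ge\frac{e^{-\beta\sigma}-1+\beta\sigma}{2\beta}-C\sigma^2\ge\big(c\min(\beta,1/\eta)-C\big)\sigma^2 .
\]
We fix $\eta$ small enough, once and for all, and take $\beta\ge1/\eta$.
Adding the two estimates proves the lower bound in
\begin{equation}\label{eq:local}
c\delta_i^2-Ca^2\le H_i\le C\delta_i^2+Ca^2 .
\end{equation}
The upper bound holds because the first-order terms cancel at the regular hexagon.
As $H_i$ is bounded at the remaining points, (ii) follows.

For (i), call a point \emph{crowded} if another point lies within $(1-\eta')a$ of it.
We claim that for some absolute $\eta'>0$, if $\delta_i>\eta$ and no crowded point lies within $10a$ of $x_i$, then $A_i\ge\sqrt3/2+\eta'$.
Otherwise, let $\eta'\to0$ and $n\to\infty$ along counterexamples, and rescale by $1/a$.
By quasi-uniformity, a subsequence of neighborhoods converges to a $1$-separated planar configuration whose central cell has area at most $\sqrt3/2$.
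That cell is a regular hexagon.
The center thus has six neighbors at distance $1$, and separation puts all other points at distance at least $\sqrt3$.
Hence $\delta_i\to0$, a contradiction.

At the points covered by the claim, $H_i\ge2\sqrt3\,\eta'-3/\beta\ge\eta'$.
It remains to consider the points within $10a$ of a crowded point.
There is an absolutely bounded number of them for each crowded point, and each has $H_i\ge-4$.
A crowded point itself has $U_i\ge\frac12u((1-\eta')^2)$, which tends to infinity with $\beta$.
For large $\beta$, the sum of $H_i$ over these points is therefore at least their number.
Together with \eqref{eq:local}, this proves (i).
\end{proof}

\paragraph{A hierarchical polycrystal.}

\begin{prop}\label{pr:trial}
There is a set of $m$ points, $n\le m\le n+C\sqrt n$, with separation at least $a/2$, covering radius at most $Ca$, and $\sum_i\delta_i^2\le C\sqrt n$. The constants are absolute.
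\end{prop}
\begin{proof}
\emph{Grains.}
Project the six faces of a cube radially to the sphere.
Subdivide each face dyadically $J$ times, where $D=2^{-J}\asymp n^{-1/8}$.
The cells of level $j$ are convex geodesic quadrilaterals with sides $\asymp2^{-j}$ and angles in $[\pi/3,2\pi/3]$.
Choose an orthonormal frame at the center of each face, and pass it from the center of each cell to the centers of its children by parallel transport.
We call the cells of level $J$ \emph{grains}.

From now on, lengths are measured in units of $a$.
For a grain $Q$, let $y_Q:Q\to\R^2$ be the normal coordinates given by its frame, multiplied by $1+\sigma_Q$.
Here $\sigma_Q=\pm KD^2$, and the constant $K$ and the signs will be chosen at the end.
The differential of $y_Q$ is within $CD^2$ of the isometry given by parallel transport to the center.

Say that the side shared by two grains $Q,Q'$ has level $j$ if their last common ancestor has level $j$.
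If they have none, take $j=0$.
Their frames, transported to a point of the side, differ by the holonomy of a loop whose length on the unit sphere is $O(2^{-j})$.
This is a rotation by $O(4^{-j})$.
Since $D^2\le4^{-j}$, we obtain $|dy_{Q'}-dy_Q|\le C4^{-j}$ along the side.

\emph{Dislocations.}
Let $\Lambda$ be the unit triangular lattice.
Cut each side of level $j$ into arcs $I$ of length $|I|\in[4^j,2\cdot4^j]$.
This is possible because $4^j\le D^{-2}\ll D/a$.
The sides of level $j$ have total length $O(2^j/a)$, so they carry $O(2^{-j}/a)$ arcs.
For each arc, pick $\lambda_I\in\Lambda$ such that $g_I=y_{Q'}-y_Q-\lambda_I$ is bounded by $C$ on $I$.
Extend $g_I$ into $Q$ by
\[
\psi_I(\xi,\nu)=g_I(\xi)\Big(1-\frac{10\,\nu}{\dist(\xi,\partial I)}\Big)_+ ,
\]
where $\xi\in I$ is the foot of the perpendicular to the side and $\nu\ge0$ is its length, and by zero elsewhere.
The supports are thin triangles with disjoint interiors, and
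\[
|\psi_I|\le C,\qquad|\nabla\psi_I(x)|\le C/\dist(x,\partial I).
\]
Let $X$ be the set of endpoints of all arcs, and put $y=y_Q+\sum_I\psi_I$ on each grain.
Across $I$, the map $y$ jumps by $\lambda_I$.
It therefore defines a locally Lipschitz map $y:\S^2\setminus X\to\R^2/\Lambda$.
Our points are those of $y^{-1}(0)$ at distance at least $R_0$ from $X$, where the constant $R_0$ is large in terms of $K$.

\emph{Deviation.}
If $\dist(x,X)\ge R_0$, lift $y$ to $\R^2$ on the ball of radius $10$ around $x$.
In normal coordinates at $x$, its differential differs from a fixed isometry by at most
\[
e(x)=CD^2+C\sum_{I:\ \dist(x,I)\le|I|+10}\frac1{\dist(x,\partial I)} .
\]
This includes the jump $C4^{-j}$ of the differential across a nearby side.
The sum has a bounded number of terms, so $e(x)\le C(D^2+1/R_0)$ is small.
Within distance $5$ of $x$, the set $y^{-1}(0)$ is thus a copy of $\Lambda$ displaced by $O(e(x))$.
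This proves the separation.
It also bounds the covering radius, since every point is within $CR_0$ of a point at distance $2R_0$ from all sides.
Moreover, $\delta_i\le Ce(x_i)$ unless $\dist(x_i,X)\le R_0+2$, and there are $O(1)$ such exceptions per arc.
Consequently,
\[
\sum_i\delta_i^2\le CnD^4+C\sum_I\log(2+|I|)\le CnD^4+\frac Ca\sum_{j\ge0}(j+1)2^{-j}\le C\sqrt n .
\]

\emph{Number of points.}
Consider the part of $Q$ farther than a large constant from $\partial Q$.
There, $y-y_Q$ is bounded and has a small Lipschitz constant.
So $y$ is injective on it and, by the contraction principle, its image differs from $y_Q(Q)$ only within bounded distance of the boundary.
The number of our points in $Q$ is therefore
\[
\tfrac2{\sqrt3}\,|y_Q(Q)|+O(D/a),\qquad|y_Q(Q)|=(1+\sigma_Q)^2\,(1+O(D^2))\,|Q| ,
\]
where the constant in $O(D^2)$ does not depend on $K$.
Note that $\frac2{\sqrt3}\sum_Q|Q|=n$ and $D^2|Q|\asymp\sqrt n\gg D/a$.
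If $K$ is large, there are fewer than $n$ points when all signs are negative, and more than $n$ when all are positive.
Changing one sign affects only one grain and its neighbors, and changes the count by $O(\sqrt n)$.
Change the signs one at a time, and stop when the count first reaches $n$.
\end{proof}

\paragraph{The cost of curvature.}
We need a Whitney extension whose second derivatives are controlled by the number of data points, with no logarithmic loss.
The counting argument is the one used for net-trees \citep{harpeled2006}.

\begin{lemma}\label{le:whitney}
Let $\V$ be quasi-uniform, $\emptyset\ne\D\subset\V$, and $\zeta$ a $1$-Lipschitz function.
There is a smooth function $\tilde\zeta$ that equals $\zeta$ on $\D$ and satisfies, with absolute constants,
\[
|\nabla\tilde\zeta|\le C,\qquad\sum_i a^2\sup_{B(x_i,10a)}|\nabla^2\tilde\zeta|^2\le C|\D| .
\]
\end{lemma}
\begin{proof}
Cover the sphere, with bounded overlap, by balls $B_\alpha$ with centers $c_\alpha$ and radii $\rho_\alpha=\max(\dist(c_\alpha,\D),a)/100$, and take a subordinate partition of unity with $|\nabla^k\chi_\alpha|\le C\rho_\alpha^{-k}$ for $k\le2$.
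Balls that meet have comparable radii.

Order $\D$ by repeatedly selecting the point farthest from those already selected.
Let $\tau(p)$ be the distance from $p$ to its predecessors, with $\tau=\infty$ for the first point.
Every point of $\D$ is within $\rho$ of the set $\{\tau\ge\rho\}$.
Let $p_\alpha$ be a point of $\{\tau\ge\rho_\alpha\}$ closest to $c_\alpha$, so that $|p_\alpha-c_\alpha|\le101\rho_\alpha$.
Set $\tilde\zeta=\sum_\alpha\zeta(p_\alpha)\chi_\alpha$.

If $B_\alpha$ contains a point $p\in\D$, then $\rho_\alpha=a/100$ and $p_\alpha=p$.
Hence $\tilde\zeta=\zeta$ on $\D$.
On $B_\alpha$ we have $|\nabla\tilde\zeta|\le C$ and $|\nabla^2\tilde\zeta|\le C/\rho_\alpha$, so each ball contributes $O(1)$ to the sum.
It contributes nothing unless it meets a ball $B_{\alpha'}$ with $p_{\alpha'}\ne p_\alpha$.
In that case, the later of these two points has $\tau\asymp\rho_\alpha$ and lies within $C\rho_\alpha$ of $c_\alpha$.
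Each point of $\D$ plays this role for a bounded number of balls.
\end{proof}

Take a Delaunay triangulation of a quasi-uniform sampling by geodesic triangles.
Their sides are at least $a/2$ and their circumradii at most $2a$, so they are uniformly nondegenerate.

\begin{prop}\label{pr:curv}
Let $\G$ be a set of at least half of these triangles, all of whose vertices have degree six in the triangulation.
Let $P$ be the number of edges on the boundary $\partial\G$.
For $a'\in[a/2,2a]$, put $\eps_{ij}=|x_i-x_j|/a'-1$.
Then
\[
M:=P+\sum_{\text{edges $e$ of }\G}\eps_e^2\ \ge\ c\sqrt n ,
\]
with $c$ absolute.
\end{prop}
\begin{proof}
Suppose that $M\le\gamma/a$, where $\gamma$ is a small absolute constant.
Then $\partial\G$ has length $O(\gamma)$, and by the isoperimetric inequality the complement of $\G$ has area $O(\gamma^2)$.
Let $Z\subset[-1,1]$ be the set of heights of the latitude circles that meet no triangle outside $\G$.
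Any other latitude circle meets $\partial\G$ or lies entirely outside $\G$.
So $Z$ has measure $2-O(\gamma)$.

Let $q_i$ be six minus the degree of $x_i$ in the triangulation.
Consider the signed measure $\mu=\frac\pi3\sum_iq_i\delta_{x_i}-\text{area}$, where $\delta_{x_i}$ is a unit point mass.
Its mass $\mu(z)$ above height $z$ belongs to $\frac\pi3\mathbb Z-2\pi(1-z)$.
Define
\[
\zeta(x)=\int_{-1}^{\operatorname{height}(x)}1_Z(z)\operatorname{sign}\mu(z)\,dz .
\]
This function is $1$-Lipschitz and is constant on each triangle outside $\G$. Moreover,
\[
\int\zeta\,d\mu=\int_Z|\mu(z)|\,dz\ge\int_Z\dist\big(2\pi(1-z),\tfrac\pi3\mathbb Z\big)\,dz\ge\frac\pi6-C\gamma .
\]

Let $\D$ consist of the vertices on $\partial\G$, together with $O(\gamma^{-2})$ samples that form a $\gamma$-net of the sphere.
For large $n$, $|\D|\le C\gamma/a$.
The function $\tilde\zeta$ of lemma~\ref{le:whitney} then satisfies $|\tilde\zeta-\zeta|\le C\gamma$ everywhere.
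Put $z_i=\tilde\zeta(x_i)$ at the vertices of $\G$, and $z_i=\zeta(x_i)$ at the others.
These values are still constant on each triangle outside $\G$, and $z_i=\zeta(x_i)$ whenever $q_i\ne0$.

For a triangle $\triangle$, let $\bar z_\triangle$ be the mean of its three values and $\alpha_{\triangle,i}$ its angle at $x_i$.
The quantities $\alpha_{\triangle,i}-\pi/3$ add up to $\frac\pi3q_i$ around a vertex, and to the area $|\triangle|$ within a triangle.
Therefore
\begin{equation}\label{eq:gb}
\sum_{\triangle\in\G}\sum_{i\in\triangle}\Big(\alpha_{\triangle,i}-\frac\pi3\Big)(z_i-\bar z_\triangle)=\frac\pi3\sum_iq_iz_i-\sum_\triangle|\triangle|\,\bar z_\triangle\ \ge\ \frac\pi6-C\gamma .
\end{equation}

We now bound the left side from above.
In a triangle $ijk$, the law of cosines gives
\[
\alpha_{\triangle,i}-\frac\pi3=\frac{2\eps_{jk}-\eps_{ij}-\eps_{ik}}{\sqrt3}+O\big(\eps_{ij}^2+\eps_{ik}^2+\eps_{jk}^2+a^2\big).
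\]
Since $|z_i-\bar z_\triangle|\le Ca$, the remainders contribute $O(a(M+1))$.
The linear terms of a triangle add up to $\frac1{\sqrt3}\sum\eps_{jk}(2z_i-z_j-z_k)$, summed over its three edges.
Group these terms by edge.
The boundary edges contribute $O(aP)$.
An interior edge $jk$, with opposite vertices $i$ and $l$, contributes
\[
\tfrac2{\sqrt3}\,\eps_{jk}\,(z_i+z_l-z_j-z_k).
\]
Let $\bar\eps$ be the largest $|\eps_e|$ on the five edges of these two triangles.
They form a rhombus up to an error $O(a\bar\eps+a^2)$, so
\[
|z_i+z_l-z_j-z_k|\le Ca(\bar\eps+a)+Ca^2\sup_{B(x_j,10a)}|\nabla^2\tilde\zeta| .
\]
By the Cauchy--Schwarz inequality and lemma~\ref{le:whitney}, the left side of \eqref{eq:gb} is at most
\[
Ca\big(M+1+\sqrt{M|\D|}\big)\le C(\gamma+a).
\]
This is a contradiction when $\gamma$ is small and $n$ is large.
\end{proof}

\begin{proof}[Proof of theorem~\ref{th:crystal}]
For (i), we may assume $\sum_i\delta_i^2\le\sqrt n$.
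Let $\G$ be the set of triangles whose three vertices have $\delta_i\le\eta$.
It contains most triangles, and its vertices have degree six.
With $a'=a$ we have $M\le C\sum_i\delta_i^2+C$, and proposition~\ref{pr:curv} applies.

For (ii), propositions~\ref{pr:energy}(ii) and~\ref{pr:trial} give $m\ge n$ points with $U\le nU_0+C\sqrt n$.
Deleting $m-n$ of them does not raise the energy, so ground states satisfy the same bound.
They are quasi-uniform by proposition~\ref{pr:ground}.
Proposition~\ref{pr:energy}(i) then gives $\sum_i\delta_i^2\le C\sqrt n$ and, together with (i), $U-nU_0\ge c\sqrt n$.
\end{proof}

\section{Proof of theorem \ref{th:main}}

Take a ground state and the balanced graph of proposition~\ref{pr:ground}.
Let $\bar\delta_i$ be the largest $\delta_j$ within distance $C_1a$ of $x_i$, where $C_1a$ bounds the length of the edges.
By theorem~\ref{th:crystal}, $\sum_i\bar\delta_i^2\le C\sqrt n$.
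If $\bar\delta_i\le\eta$, then $x_i$ has exactly six neighbors, each with $\theta_{ij}=1$ and $w_{ij}=1+O(\delta_i+a^2)$.
This covers all but $O(\sqrt n)$ vertices.

Let $P_\ell$ be the Legendre polynomial. For $f\in\mathcal H_\ell$, put
\[
\lambda=6\big(1-P_\ell(1-a^2/2)\big)=\tfrac32a^2\ell(\ell+1)\big(1+O(\ell^2a^2)\big),\qquad r(f)=\bL Tf-\lambda Tf .
\]
Fix a vertex $x_i$.
For bounded tangent vectors $v$, define
\[
F(v)=f\big(av+\sqrt{1-a^2|v|^2}\,x_i\big),\qquad\tilde F(v)=F(v)-F(0)-\nabla F(0)\cdot v .
\]
Because $b_i=0$, we have $(\bL Tf)_i=-\sum_jw_{ij}\tilde F(v_{ij})$.
Let $\Gamma$ be the circle of vectors $v$ that represent the points at distance $a$ from $x_i$.
The mean of $F$ on $\Gamma$ is $P_\ell(1-a^2/2)f(x_i)$, so $\lambda f(x_i)=-6\operatorname{mean}_\Gamma\tilde F$.
Inscribe a regular hexagon $v_1^*,\dots,v_6^*$ in $\Gamma$, within $O(\delta_i+a^2)$ of the $v_{ij}$ if $\bar\delta_i\le\eta$, and arbitrarily otherwise.
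Then $r=r'+r''$, where
\[
r'_i=\sum_{j=1}^6\tilde F(v_j^*)-\sum_jw_{ij}\tilde F(v_{ij}),\qquad r''_i=6\operatorname{mean}_\Gamma\tilde F-\sum_{j=1}^6\tilde F(v_j^*).
\]

By rotation invariance, $\E_f|\nabla^kf(x)|^2\le C_k\ell^{2k}$ at every point $x$.
So $\tilde F(v)$ and $\nabla\tilde F(v)$ have root mean square $O(\ell^2a^2)=O(\lambda)$ over $f$.
It follows that $\E_f|r_i'|^2\le C\lambda^2(\bar\delta_i+a^2)^2$.
This also holds when $\bar\delta_i>\eta$, because weights and degrees are bounded.
As $r'$ is linear on a space of dimension $2\ell+1$,
\begin{equation}\label{eq:r1}
\E_f\norm{r'}^2\le C\lambda^2n^{-1/2},\qquad\max_{\norm f=1}\norm{r'}^2\le C\lambda^2\ell\,n^{-1/2}.
\end{equation}

A regular hexagon and its circle have the same means on polynomials of degree at most five.
Hence $|r_i''|\le Ca^6\sum_{k\le6}\sup_{B(x_i,a)}|\nabla^kf|$.
A spherical polynomial $\phi$ of degree $O(1/a)$ satisfies $\frac1n\sum_i\sup_{B(x_i,a)}|\phi|^2\le C\norm\phi^2$ on any $a/2$-separated set \citep[chapter~5]{dai2013}.
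Applying this to the components of $\nabla^kf$ gives
\begin{equation}\label{eq:r2}
\norm{r''}\le C(\ell a)^6\le C\lambda(\ell a)^4\qquad\text{whenever }\norm f=1 .
\end{equation}

If $\ell\le c\sqrt n$ with $c$ small, \eqref{eq:r1} and \eqref{eq:r2} show that $\norm{\bL Tf}\ge\lambda/(2C_0)$ for every unit $f$.
Stability gives $\norm{\bR_\V(g)}\le C_0^2$ and $\bR_\V(g)Tf=TR(g)f$. Hence
\[
\bR_\V(g)\bL Tf-\bL\bR_\V(g)Tf=\bR_\V(g)\,r(f)-r(R(g)f).
\]
Since $R(g)f$ has the same law as $f$, we obtain $\overline E_\ell\le C\lambda^{-2}\E_f\norm{r(f)}^2$, which is \eqref{eq:main}.
Finally, $\bL$ is symmetric, so the spectral theorem gives $\norm{h(\bL)Tf-h(\lambda)Tf}\le\norm{r(f)}$ for every $1$-Lipschitz $h$.
The same computation thus applies to $h(\bL)$.
\qed

\section{Proofs of theorems \ref{th:healpix} and \ref{th:lower}}

\paragraph{Preliminaries.}
In this section, constants that are not absolute may also depend on $\ell$ and $k$.
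We first show that a small equivariance error forces isotropic moments.

\begin{lemma}\label{le:moments}
Fix $\ell\ge2$.
Consider a graph with nonnegative weights, not all zero, and edges of length $O(a)$.
If $\overline E_\ell$ and $a$ are small enough, there is $\kappa>0$ such that the residuals $\varrho_i=|b_i|+|S_i-\kappa I|$ satisfy
\[
\frac1n\sum_i\varrho_i^2\le C\kappa^2\big(\overline E_\ell+a^2\big).
\]
\end{lemma}
\begin{proof}
Write $\bL Tf=TKf+Nf$, with $Kf\in\mathcal P_B$ and $Nf\perp T\mathcal P_B$.
With $R=R(g)$, the numerator of \eqref{eq:E} equals
\[
\norm{T(RKf-KRf)}^2+\norm{NRf}^2\ge c\norm{Kf-R^{-1}KRf}^2+\norm{NRf}^2 .
\]
By Schur's lemma, the mean over $g$ of $R^{-1}KR:\mathcal H_\ell\to\mathcal P_B$ is a multiple $\lambda'$ of the inclusion.
By Jensen's inequality, the mean of the numerator is at least $c\,\E_f\norm{\bL Tf-\lambda'Tf}^2$.
Define $\kappa$ by $\lambda'=\frac12a^2\kappa\,\ell(\ell+1)$.
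Taylor's formula gives
\[
(\bL Tf-\lambda'Tf)_i=-a\,b_i\cdot\nabla f(x_i)-\tfrac12a^2\tr\big((S_i-\kappa I)\nabla^2f(x_i)\big)+O(a^3|S_i|).
\]
The map $f\mapsto(\nabla f(x_i),\nabla^2f(x_i))$ is onto for $\ell\ge2$, as one sees from the harmonics of orders $0$, $1$ and $2$ around $x_i$.
The mean square of the first two terms is thus at least $c\,(a^2|b_i|^2+a^4|S_i-\kappa I|^2)$.
The same expansion gives $|(\bL Tf)_i|\le C(a|b_i|+a^2|S_i|)$ for every unit $f$, which bounds the denominator of \eqref{eq:E}.
Altogether,
\[
\sum_i\big(a^{-2}|b_i|^2+|S_i-\kappa I|^2\big)\le C\big(\overline E_\ell+a^2\big)\sum_i\big(a^{-2}|b_i|^2+|S_i|^2\big).
\]
Use $|S_i|^2\le2|S_i-\kappa I|^2+C\kappa^2$ and absorb terms on the left.
The resulting inequality forces $\kappa>0$, because the $S_i$ are positive semidefinite and not all zero.
\end{proof}

\begin{proof}[Proof of theorem~\ref{th:healpix}]
Suppose that $\overline E_\ell\to0$ along a sequence of increasingly fine samplings, with parameters $\beta_n$.
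We may assume that $\beta_n\to\beta\in[0,\infty]$, and we drop the factor $e^{\beta_n}$ from \eqref{eq:w}.

In the belt of heights $|z|<2/3$, two pixels differ by $\pi p/(4N_{side})$ in longitude and by $2q/(3N_{side})$ in height, where $p,q$ are integers of equal parity \citep{gorski2005}.
Put $y=1-z^2$.
Since $n=12N_{side}^2$, there are constants $A_1,A_2>0$ such that, for bounded $p,q$,
\[
v_{ij}=\big(p\sqrt{A_1y},\ q\sqrt{A_2/y}\big)+o(1).
\]
Choose a band of latitudes in which the finitely many relevant functions $A_1p^2y+A_2q^2/y$ do not cross.
For large $n$, every pixel in the band gives the same total share $c_{pq}\ge0$ to its neighbors of type $(\pm p,\pm q)$, and $\sum c_{pq}=k$.

If $\beta=\infty$, then $\beta_n^{-1}\log\tr S_i=-\min_{(p,q)\ne0}(A_1p^2y+A_2q^2/y)+o(1)$ in the band.
The minimum is not constant in $y$.
So the ratio of the traces in two suitable sub-bands tends to infinity.
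This contradicts lemma~\ref{le:moments}, by which $\tr S_i/\kappa\to2$ at all but $o(n)$ vertices.

If $\beta<\infty$, then $\kappa$ is bounded.
By lemma~\ref{le:moments}, the mean of $(S_i)_{11}-(S_i)_{22}$ over any sub-band tends to zero.
Symmetrizing the shares changes this mean by $o(1)$.
Hence the function
\[
\Phi(y)=\sum c_{pq}\big(A_1p^2y-A_2q^2/y\big)\,e^{-\beta(A_1p^2y+A_2q^2/y)}
\]
vanishes on an interval, and by analyticity on all of $\mathbb C\setminus\{0\}$.
As $y\to-\infty$, the terms with $p=0$ tend to $0$, and those with $p\ne0$ and $c_{pq}>0$ tend to $-\infty$.
So only terms with $p=0$ occur.
But then $\Phi(y)<0$ for $y>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of theorem~\ref{th:lower}]
We may assume $\overline E_\ell\le n^{-1/2}$.
Take $\kappa$ and $\varrho_i$ from lemma~\ref{le:moments}.
At least half of the vertices have $|S_i-3I|\le C(\sqrt{\eta_0}+a^2)$.
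Hence $|\kappa-3|\le1/\beta$ if $\eta_0$ is small and $n$ is large.
It therefore suffices to prove that $\sum_i\varrho_i^2\ge c\sqrt n$.

In this proof, $o(1)$ denotes a quantity that tends to zero uniformly as $\beta\to\infty$, with $n$ large in terms of $\beta$.
Choose $s_*=1+o(1)$ such that $3s_*w_*=\kappa$, where $w_*=e^{-\beta(s_*-1)}$.
Then $w_*=1+o(1)$.
We will apply proposition~\ref{pr:curv} with $a'=a\sqrt{s_*}$.

\emph{Contacts.}
Call $x_i$ \emph{quiet} if $\varrho_j\le1/\beta$ for all $x_j$ within $5a$ of it.
At most $C\sum_i\varrho_i^2$ points are not quiet.
If $\varrho_j\le1/\beta$, then $\tr S_j\le7$.
The weights at $x_j$ are then absolutely bounded, and its nearest neighbor is at distance at least $(1-o(1))a$.

Call a pair a \emph{contact} if $s_{ij}\le1+\beta^{-1/2}$.
All other pairs have weight at most $e^{-\sqrt\beta}=o(1)$.
Near a quiet point, the contacts of any point are at least $60^\circ-o(1)$ apart in direction.
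There are thus at most six of them, and they have $\theta_{ij}=1$.

Call a point \emph{full} if it is quiet and has six contacts.
It then has $\delta_i=o(1)$, and its contacts are its Delaunay neighbors.
Let $\G$ be the set of triangles with three full vertices.
If $\eta_0$ is small in terms of $\beta$, then $\G$ contains at least half of all triangles.

\emph{Weights inside $\G$.}
At a full vertex $x_i$, let $\bar\eps_i=o(1)$ be the largest $|\eps_e|$ on the edges of its six triangles.
The six vectors $v_{ij}$ are within $O(\bar\eps_i+a^2)$ of a regular hexagon of radius $\sqrt{s_*}$.
On that hexagon, constant weights $w_*$ have moments $0$ and $\kappa I$.
The first and second moments determine the Fourier modes $0,\pm1,\pm2$ of the six numbers $w_{ij}-w_*$.
Only the alternating mode is left.
So for consecutive contacts $j,j'$,
\begin{equation}\label{eq:pair}
|(w_{ij}-w_*)+(w_{ij'}-w_*)|\le C(\varrho_i+\bar\eps_i+a^2+\omega_i),
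\end{equation}
where $C$ is absolute and $\omega_i=o(1)$ is the total weight of the edges at $x_i$ that are not contacts.
In a triangle of $\G$, \eqref{eq:pair} bounds the three pairwise sums of the numbers $w_e-w_*$, and hence each of them.
In particular, these three weights are $1+o(1)$.
By \eqref{eq:pair} again, so are all contact weights at the vertices of $\G$.

\emph{The boundary of $\G$.}
Let $ij$ be an edge of a triangle of $\G$, and let $x_l$ be the opposite vertex on its other side.
We claim that $x_l$ is full if it is quiet.

Choose angles at $x_l$ so that $x_i$ and $x_j$ lie in directions $240^\circ$ and $300^\circ$, up to $o(1)$.
Both have weight $1+o(1)$.
The hexagons around them contain points at distance $(1+o(1))a$ from $x_l$, in directions $180^\circ$ and $0^\circ$, up to $o(1)$.
By separation, any contact of $x_l$ other than these four points has a direction $\varphi$ within $o(1)$ of $[60^\circ,120^\circ]$.
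Summing over these upper contacts, the relations $b_l=o(1)$ and $S_l=3I+o(1)$ give
\[
\sum w\sin\varphi=\sqrt3+o(1),\qquad\sum w\sin^2\varphi=\tfrac32+o(1),\qquad\sum w\sin\varphi\cos\varphi=o(1).
\]
By the first relation there is at least one upper contact.
A single one would have $\varphi=90^\circ+o(1)$ by the third relation, which contradicts the first two.
So there are two.
Their directions must be $60^\circ+o(1)$ and $120^\circ+o(1)$, and their weights are then $1+o(1)$.
The horizontal moments now show that the weights in directions $0^\circ$ and $180^\circ$ have difference $o(1)$ and sum $2+o(1)$.
Both points are therefore contacts, which proves the claim.

Every edge of $\partial\G$ thus faces a point that is not quiet, and $P\le C\sum_i\varrho_i^2$.

\emph{Strain.}
On an edge of $\G$ we have $w_e=w_*\exp(-\beta s_*(2\eps_e+\eps_e^2))$, and both $w_e$ and $w_*$ are $1+o(1)$.
Hence $|w_e-w_*|\ge\beta|\eps_e|$.
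If a vertex of $\G$ is farther than a large absolute multiple of $a$ from $\partial\G$, all points near it are full, so $\omega_i=0$.
Square the bounds that \eqref{eq:pair} gives on the triangles away from $\partial\G$, and add them.
The remaining $O(P)$ edges of $\G$ have $\beta|\eps_e|\le1$.
We obtain, with $C$ absolute,
\[
\beta^2\sum_{e}\eps_e^2\le C\Big(\sum_i\varrho_i^2+\sum_{e}\eps_e^2+P+1\Big),
\]
where $e$ runs over the edges of $\G$.
For large $\beta$, the strain term on the right can be absorbed.
Thus $M\le C(\sum_i\varrho_i^2+1)$, and proposition~\ref{pr:curv} gives $\sum_i\varrho_i^2\ge c\sqrt n$.

Ground states satisfy the hypotheses by proposition~\ref{pr:ground} and theorem~\ref{th:crystal}, and theorem~\ref{th:main} gives the matching upper bound.
\end{proof}

\end{document}
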